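\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EX}{\mathbb{E}_{\bm{X}}}

\begin{document}

\title{\bf A Short Proof of the Bahadur Representation and Gaussian Coupling in Function-on-Scalar Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile regression of a functional response on scalar covariates can be fitted one sampling location at a time. For $n$ curves observed at $T$ locations, Liu, Li and Morris justified this procedure through a uniform Bahadur representation and a strong Gaussian approximation, assuming $\log T\log n=o(n^{1/3})$. In this article, we prove both results by short arguments that use only textbook probability. The key observation is that, by convexity, a large Bahadur remainder forces the linear approximation of the score to fail on an entire ball. Bernstein's inequality at a single parameter value and Fubini's theorem show that the set where it fails is too small to contain such a ball. No uniform approximation of the score and no preliminary consistency result is needed. The Gaussian coupling then follows from a fourth-moment bound and the ordinary central limit theorem. The proofs require only $\log T=o(n^{1/3})$, and we show that this condition is optimal for the Bahadur representation.
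\end{abstract}

\noindent{\it Keywords:} Bahadur representation; Convexity; Functional data analysis; Gaussian coupling; Quantile regression.

\section{Introduction}\label{intro}

Function-on-scalar quantile regression describes how covariates shift a chosen quantile of a random curve. For a fixed level $\tau\in(0,1)$, the model is
\begin{align}\label{model}
Y_i(t)=X_i'\bm\beta_\tau(t)+\eta_i(t),\qquad t\in\cT,\quad i=1,\dots,n,
\end{align}
where $X_i\in\R^d$, $\cT$ is a compact interval, and the conditional $\tau$th quantile of $\eta_i(t)$ given $X_i$ is zero. The curves are recorded at $T$ common locations, and $T$ may be far larger than $n$. \citet{LLM} proposed computing the estimator of \citet{KB} separately at each location. Their theory rests on two results: the $T$ estimators are simultaneously linear up to $o_p(n^{-1/2})$ (their Theorem 1), and they can be coupled with a process that is Gaussian given the design (their Theorem 2).

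The original proofs adapt the methods of \citet{CVC} and \citet{BCCF}. The linearization uses bounds on Vapnik--Chervonenkis indices, a local maximal inequality, Talagrand's inequality, linear programming duality and a separate consistency argument. The coupling uses an Orlicz-norm chaining lemma, Yurinskii's coupling, an extension lemma for Gaussian processes and a tail bound for Gaussian suprema. Empirical process bounds also underlie recent work on uniform Bahadur representations, such as \citet{AC}.

More elementary arguments exist for a single response. \citet{Bahadur} treated sample quantiles by applying Bernstein's inequality on a grid and filling the gaps by monotonicity. \citet{Pollard} and \citet{HP} used convexity to trap a minimizer near its linear approximation without first proving consistency, an idea that we borrow. Their lemma compares values of the criterion function, and a direct application of it loses too much to reach the exponent $1/3$ (Remark 3). The closest work to ours is that of \citet{Niemiro}, who obtained Bahadur representations for convex $M$-estimators from subgradients. He controls the subgradient on a fine triangulation and then uses a convexity lemma to extend the approximation to a whole ball. Each of these proofs passes through an approximation that is uniform in the parameter.

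This article makes three contributions. First, we remove that step. It is enough for the score to be well approximated at \emph{most} parameter values, in the sense of Lebesgue measure, and this follows by integrating a bound for one fixed value. Second, we obtain the coupling without any quantitative Gaussian approximation. The linear term and its Gaussian counterpart have the same weak limit given the design, and this alone allows us to couple them. Third, the shorter proofs need weaker hypotheses. The factor $\log n$ disappears from the growth condition, which then becomes optimal for the linearization, and the coupling on the grid needs no condition on its mesh.

Section \ref{bahadur} states the Bahadur representation and Section \ref{gaussian} the Gaussian approximation. Section \ref{interp} deduces the limit theory for the interpolated estimator, and Section \ref{discussion} concludes. Complete proofs are in the supplement that follows the references. They use no result of \citet{LLM}.

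\textbf{Model and Notation.} We rescale so that $\cT=[0,1]$. The pairs $(X_i,Y_i(\cdot))$, $i\ge1$, are independent copies of $(X,Y(\cdot))$, and $d$ is fixed. The non-random grid $\bm t=\{t_1<\dots<t_T\}$ may depend on $n$. We write $\EX$ for expectation given $\bm X_n=(X_1,\dots,X_n)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the supremum norm on $\cT$, and $B(z,h)$ is the closed ball in $\R^d$ with center $z$ and radius $h$. With $\rho_\tau(y)=(\tau-\one\{y\le0\})y$, let
\begin{align}
\hat{\bm\beta}_\tau(t)\in\argmin_{\bm\beta\in\R^d}\sum_{i=1}^n\rho_\tau\bigl(Y_i(t)-X_i'\bm\beta\bigr)
\end{align}
be any measurable choice of minimizer. Positive constants $c,C,C_1,\dots$ depend only on $d$ and the constants in the assumptions, and $C$ may change between occurrences.

\section{Uniform Bahadur Representation}\label{bahadur}

We work under the assumptions of \citet{LLM} and keep their labels.

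\begin{itemize}
\item[(A1)] $\|X\|\le\xi$ almost surely, and the eigenvalues of $\E[XX']$ lie in $[1/M,M]$.
\item[(A2)] Given $X=x$, the variable $Y(t)$ has a density $f_t(y|x)$ that is differentiable in $y$, with $f_t(y|x)\le\overline f$ and $|\partial_yf_t(y|x)|\le\overline{f'}$ for all $t,x,y$.
\item[(A3)] $f_t(x'\bm\beta_\tau(t)|x)\ge f_{\min}>0$ for all $t,x$.
\end{itemize}

\textit{Remark 1.} These conditions place the eigenvalues of $J_\tau(t)\coloneqq\E[XX'f_t(X'\bm\beta_\tau(t)|X)]$ in $[f_{\min}/M,\ \overline fM]$. They do not restrict the dependence between locations.

\medskip
Define the remainder $r_n(t)$ by
\begin{align}\label{rem}
\hat{\bm\beta}_\tau(t)-\bm\beta_\tau(t)=-\frac1nJ_\tau(t)^{-1}\sum_{i=1}^nX_i\bigl(\one\{\eta_i(t)\le0\}-\tau\bigr)+r_n(t).
\end{align}

\begin{theorem}[Uniform Bahadur Representation]\label{thm1}
Under (A1)--(A3), for every $t\in\cT$ and $1\le\kappa\le cn$,
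\begin{align}\label{tail}
P\bigl(\|r_n(t)\|>C(\kappa/n)^{3/4}\bigr)\le Cn^{d/4}e^{-\kappa}.
\end{align}
Hence $\max_{t\in\bm t}\|r_n(t)\|=O_p\bigl((\log(nT)/n)^{3/4}\bigr)$ if $\log T=o(n)$. In particular,
\begin{align}\label{unif}
\max_{t\in\bm t}\|r_n(t)\|=o_p(n^{-1/2})\qquad\text{if }\log T=o(n^{1/3}).
\end{align}
\end{theorem}

\textit{Remark 2.} Theorem 1 of \citet{LLM} is the conclusion of \eqref{unif} under the stronger condition $\log T\log n=o(n^{1/3})$.

\medskip
\textit{Remark 3.} The following orders of magnitude explain why we work with the score. At distance $\epsilon=(\kappa/n)^{1/2}$ from the true parameter, Bernstein's inequality gives an error of order $\epsilon^{5/2}$ in the quadratic approximation of the averaged criterion. Lemma 2 of \citet{HP} turns this into a remainder of order $\epsilon^{5/4}$, which requires $\log T=o(n^{1/5})$. The error in the score is of order $\epsilon^{3/2}$, and Lemma \ref{ball} passes it to the estimator with only a constant factor lost.

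\medskip
The next result, which is not used elsewhere, shows that \eqref{unif} covers every admissible growth rate.

\begin{proposition}[Optimality of the Growth Condition]\label{sharp}
There is a model satisfying (A1)--(A3) in which $\max_{t\in\bm t}\|r_n(t)\|=o_p(n^{-1/2})$ holds only if $\log T=o(n^{1/3})$.
\end{proposition}

\section{Strong Gaussian Approximation on the Sampling Grid}\label{gaussian}

Fix a unit vector $\bm a\in\R^d$ and put $\mu(t)=\bm a'\bm\beta_\tau(t)$ and $\hat\mu_n(t)=\bm a'\hat{\bm\beta}_\tau(t)$. The remaining assumptions of \citet{LLM} concern regularity in $t$.

\begin{itemize}
\item[(A4)] $\bm\beta_\tau$ has a bounded derivative on $\cT$.
\item[(A5)] $\partial_tf_t(y|x)$ exists and is bounded over all $t,x,y$.
\item[(A6)] Given $X=x$, the process $\eta$ has continuous paths almost surely, and it changes sign in $[s,t]$ with probability at most $c_0(t-s)$, for all $x$ and $s<t$.
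\end{itemize}

Let
\begin{align}\label{V}
V_i(t)\coloneqq\bm a'J_\tau(t)^{-1}X_i\bigl(\one\{\eta_i(t)\le0\}-\tau\bigr),\qquad\G_n(t)\coloneqq\frac1{\sqrt n}\sum_{i=1}^nV_i(t),
\end{align}
and define the covariance functions $H_n(t,s)\coloneqq\EX[\G_n(t)\G_n(s)]$ and $H(t,s)\coloneqq\E[V_1(t)V_1(s)]$.

\begin{theorem}[Gaussian Coupling]\label{thm2}
Assume (A1)--(A6) and $\log T=o(n^{1/3})$. On an extension of the probability space there are processes $\tilde G_n$ on $\cT$ with continuous paths that, given $\bm X_n$, are centered Gaussian with covariance $H_n$, and that satisfy
\begin{align}\label{coupling}
\max_{t\in\bm t}\bigl|\sqrt n\bigl(\hat\mu_n(t)-\mu(t)\bigr)-\tilde G_n(t)\bigr|=o_p(1).
\end{align}
Moreover, $\tilde G_n$ converges weakly in $C(\cT)$ to a centered Gaussian process $\G$ with covariance $H$.
\end{theorem}

\textit{Remark 4.} This contains Theorem 2 of \citet{LLM}, which assumes $\log T\log n=o(n^{1/3})$ and also that the mesh $\delta_T\coloneqq\max_l(t_{l+1}-t_l)$ tends to zero. The extension of the probability space only supplies independent randomization.

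\section{Consequences for the Interpolation-based Estimator}\label{interp}

Suppose that $t_1=0$ and $t_T=1$, so that interpolation is defined on all of $\cT$. Let $\hat\mu_n^{LI}$ and $\tilde\mu$ be the piecewise linear interpolants of $\hat\mu_n$ and $\mu$ on $\bm t$.

\begin{theorem}[Coupling and Weak Convergence for the Interpolant]\label{thm3}
Under the hypotheses of Theorem \ref{thm2}, if $\delta_T\to0$, then
\begin{align}\label{LI}
\bigl\|\sqrt n(\hat\mu_n^{LI}-\tilde\mu)-\tilde G_n\bigr\|_\infty=o_p(1),
\end{align}
and $\sqrt n(\hat\mu_n^{LI}-\tilde\mu)$ converges weakly to $\G$ in $C(\cT)$. If $\delta_T=o(n^{-1/2})$, both statements hold with $\mu$ in place of $\tilde\mu$.
\end{theorem}

\textit{Remark 5.} This gives Theorem 4 of \citet{LLM} and the weak convergence in their Theorem 3. The latter theorem also states \eqref{LI} with $-\G_n$ in place of $\tilde G_n$. For that statement we read (A6) as their proof does: $\one\{\eta(\cdot)\le0\}$ is constant on $[s,t]$ outside an event of conditional probability at most $c_0(t-s)$. It then follows from the remark after the proof of Lemma \ref{moments}.

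\section{Discussion}\label{discussion}

The proofs separate the two roles of the sampling grid. In the Bahadur representation, the number of locations enters through one union bound. In the Gaussian approximation of the linear term it does not enter at all, because bounds on expected absolute increments add up along any grid, however fine.

The volume argument uses only convexity of the criterion and concentration of the score at a fixed parameter value, so it may be useful for other convex losses. We have not tracked the dependence on $d$, and the coupling comes with no rate, as in the original statement. The example in Proposition \ref{sharp} violates (A6), so it does not settle whether the growth condition is necessary in Theorem \ref{thm2}. The bootstrap and minimax results of \citet{LLM} are not revisited here.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

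\begin{center}{\Large\bf Supplement}\end{center}

Section \ref{lemmas} states three lemmas, Section \ref{theorems} derives the theorems from them, and Section \ref{lemmaproofs} proves the lemmas and Proposition \ref{sharp}. Besides the strong law, Lindeberg's theorem and basic facts about weak convergence, the theorems use two classical results.

\medskip
\textbf{Bernstein's inequality} \citep[Theorem 2.10]{BLM}. An average of $n$ i.i.d.\ real variables, bounded in absolute value by $K$ and with second moment at most $\sigma^2$, is within $\sigma\sqrt{2\kappa/n}+K\kappa/n$ of its mean with probability at least $1-2e^{-\kappa}$. We apply this to each coordinate of i.i.d.\ vectors $W_i\in\R^d$ with $\|W_i\|\le K$ and $P(W_i\ne0)\le p$, obtaining
\begin{align}\label{bern}
P\Bigl(\Bigl\|\frac1n\sum_{i=1}^nW_i-\E W_1\Bigr\|>3K\sqrt{dp\kappa/n}\Bigr)\le2de^{-\kappa},\qquad0<\kappa\le np.
\end{align}

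\textbf{Kolmogorov's criterion} \citep[Theorem 3.23 and Corollary 16.9]{Kall}. Processes $U_n$ on $[0,1]$ with $\E U_n(0)^2\le C$ and $\E|U_n(t)-U_n(s)|^4\le C|t-s|^2$ have continuous versions, whose laws are tight in $C[0,1]$.

\section{Statement of Lemmas}\label{lemmas}

The first lemma is deterministic, and it is the only one needed for Theorem \ref{thm1}. Its hypothesis is the variational inequality associated with \citet{Minty}.

\begin{lemma}\label{ball}
Let $S:\R^d\to\R^d$ and $b\in\R^d$ satisfy $(b-z)'S(z)\le0$ for all $z$. Let $u\in\R^d$ and $h>0$. If $\|b-u\|\ge9h$, then $\|S(z)-(z-u)\|>h$ for every $z$ in some ball of radius $h$ contained in $B(u,7h)$.
\end{lemma}

For the second lemma, let $L_n$ be the piecewise linear interpolant of $\G_n$ at the knots $0,1/n,\dots,1$. These knots are unrelated to the sampling grid. Central limit theorems for bounded processes that are Lipschitz in mean are known, and can be proved by bracketing \citep[Section 2.11]{VW}. Interpolating, as in Donsker's theorem, lets us use fourth moments instead.

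\begin{lemma}\label{moments}
Under (A1)--(A6), for all $s,t\in\cT$,
\begin{gather}
\EX V_i(t)=0,\qquad|V_i(t)|\le C,\qquad\EX|V_i(t)-V_i(s)|\le C|t-s|,\label{m1}\\
\EX|L_n(t)-L_n(s)|^4\le C|t-s|^2.\label{m2}
\end{gather}
For every finite set $F\subset\cT$, with $C$ independent of $F$,
\begin{align}\label{m3}
\EX\max_{t\in F}|\G_n(t)-L_n(t)|^4\le C/n.
\end{align}
\end{lemma}

The third lemma is a conditional form of the partition construction behind Skorokhod's representation theorem \citep[Theorem 6.7]{Bill}.

\begin{lemma}\label{couple}
Let $P_n$ be the conditional law of $L_n$ given $\bm X_n$, and let $Q_n$ be a probability measure on $C(\cT)$ that depends measurably on $\bm X_n$. Suppose that, almost surely, $P_n$ and $Q_n$ converge weakly to the same non-random law $\gamma$. Then, on an extension of the probability space, there are $\Gamma_n$ with conditional law $Q_n$ given $\bm X_n$ such that $\|L_n-\Gamma_n\|_\infty=o_p(1)$.
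\end{lemma}

\section{Proofs of Theorems}\label{theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $t$ and drop it from the notation. Put $Z_i=J_\tau^{-1/2}X_i$, so that $\|Z_i\|\le K\coloneqq\xi(M/f_{\min})^{1/2}$, and define
\[
S(z)=\frac1n\sum_{i=1}^nZ_i\bigl(\one\{\eta_i\le Z_i'z\}-\tau\bigr),\qquad b=J_\tau^{1/2}(\hat{\bm\beta}_\tau-\bm\beta_\tau),\qquad u=-S(0).
\]
Then $r_n=J_\tau^{-1/2}(b-u)$. The convex function $R(z)=n^{-1}\sum_i\rho_\tau(\eta_i-Z_i'z)$ is minimized at $b$ and has subgradient $S(z)$ at $z$. Therefore
\begin{align}\label{minty}
(b-z)'S(z)\le R(b)-R(z)\le0\qquad\text{for all }z.
\end{align}
Since $\E[Z_1Z_1'f_t(X_1'\bm\beta_\tau|X_1)]$ is the identity matrix, Taylor's formula and (A2) give
\begin{align}\label{taylor}
\|\E S(z)-z\|\le\tfrac12\overline{f'}K^3\|z\|^2.
\end{align}

\textbf{Bound at a fixed point.} Let $1\le\kappa\le n$ and $\epsilon=(\kappa/n)^{1/2}$. By \eqref{bern} with $p=1$,
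\begin{align}\label{u}
P(\|u\|>C_1\epsilon)\le2de^{-\kappa},\qquad C_1=3K\sqrt d.
\end{align}
Fix $z$ in the ball $B\coloneqq B(0,(C_1+1)\epsilon)$. The summands of $S(z)-S(0)$ have norm at most $K$, and each is nonzero with probability at most $\overline fK\|z\|$. So \eqref{bern} applies with $p=C\epsilon$ for some $C\ge1$, because $\kappa=n\epsilon^2\le np$. Combining it with \eqref{taylor} and the identity $S(z)-(z-u)=S(z)-S(0)-z$, we find $C_2\ge1$ such that
\begin{align}\label{point}
P\bigl(\|S(z)-(z-u)\|>h\bigr)\le2de^{-\kappa},\qquad h\coloneqq C_2\epsilon^{3/2}.
\end{align}

\textbf{Comparison of volumes.} Let $\mathcal E=\{z\in B:\|S(z)-(z-u)\|>h\}$. By \eqref{point} and Fubini's theorem,
\[
\E\vol(\mathcal E)\le2de^{-\kappa}\vol(B).
\]
Take $c=(7C_2)^{-4}$, so that $\kappa\le cn$ implies $7h\le\epsilon$. If $\|u\|\le C_1\epsilon$, then $B(u,7h)\subset B$. If also $\|b-u\|\ge9h$, then $\mathcal E$ contains a ball of radius $h$, by \eqref{minty} and Lemma \ref{ball}. Markov's inequality and \eqref{u} now give
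\[
P(\|b-u\|\ge9h)\le2de^{-\kappa}+2de^{-\kappa}\Bigl(\frac{(C_1+1)\epsilon}{h}\Bigr)^d\le Cn^{d/4}e^{-\kappa},
\]
where we used $\epsilon/h\le\epsilon^{-1/2}\le n^{1/4}$. This proves \eqref{tail}.

Finally, if $\log T=o(n)$, then $\kappa=\log T+d\log n$ lies in $[1,cn]$ for large $n$. With this choice, the probabilities in \eqref{tail} sum over $t\in\bm t$ to at most $Cn^{-3d/4}$, which gives the stated rate. That rate is $o(n^{-1/2})$ when $\log T=o(n^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{m1}, $H_n(t,s)=n^{-1}\sum_i\E[V_i(t)V_i(s)|X_i]$ is an average of i.i.d.\ functions that are bounded and Lipschitz with a common constant. The strong law at rational $(t,s)$ therefore shows that, almost surely, $H_n\to H$ at every point. Fix a design sequence for which this holds.

By \eqref{m1}, $\EX|\G_n(t)-\G_n(s)|^2\le C|t-s|$. The increments of a centered Gaussian process with covariance $H_n$ thus have fourth moment at most $3C^2|t-s|^2$. By Kolmogorov's criterion, this process has a law $Q_n$ on $C(\cT)$, and the sequence $(Q_n)$ is tight. By \eqref{m2} and the same criterion, the conditional laws $P_n$ of $L_n$ are tight.

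The finite-dimensional distributions of $Q_n$ converge to centered normal laws with covariance given by $H$. So do those of $\G_n$, by Lindeberg's theorem, since its summands are bounded by $Cn^{-1/2}$. By \eqref{m3}, so do those of $P_n$. Hence $P_n$ and $Q_n$ both converge weakly to the law $\gamma$ of a continuous centered Gaussian process $\G$ with covariance $H$.

The probability that $Q_n$ gives to a cylinder set is a measurable function of finitely many values of $H_n$. Cylinder sets generate the Borel $\sigma$-field, so $Q_n$ depends measurably on $\bm X_n$. Take $\Gamma_n$ from Lemma \ref{couple} and put $\tilde G_n=-\Gamma_n$, which also has conditional law $Q_n$. By \eqref{rem}, the left side of \eqref{coupling} is at most
\[
\sqrt n\max_{t\in\bm t}\|r_n(t)\|+\max_{t\in\bm t}|\G_n(t)-L_n(t)|+\|L_n-\Gamma_n\|_\infty.
\]
These terms are $o_p(1)$ by Theorem \ref{thm1}, by \eqref{m3} and by Lemma \ref{couple}, respectively. The unconditional law of $\tilde G_n$ converges to $\gamma$ by dominated convergence.
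\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Each value of $\hat\mu_n^{LI}-\tilde\mu$ is a convex combination of the values of $\hat\mu_n-\mu$ at the two neighboring grid points. So the left side of \eqref{LI} is at most that of \eqref{coupling} plus $\sup_{|t-s|\le\delta_T}|\tilde G_n(t)-\tilde G_n(s)|$. This supremum is $o_p(1)$ because $(\tilde G_n)$ is tight in $C(\cT)$. Weak convergence follows from that of $\tilde G_n$. The last assertion holds because (A4) gives $\|\tilde\mu-\mu\|_\infty\le C\delta_T$.
\end{proof}

\section{Proofs of Lemmas and Proposition}\label{lemmaproofs}

\begin{proof}[Proof of Lemma \ref{ball}]
Let $v=(b-u)/\|b-u\|$ and $\ell=\|b-u\|-6h\ge3h$. Suppose that some $z\in B(u+6hv,h)$ satisfies $\|S(z)-(z-u)\|\le h$. Then $\|S(z)-6hv\|\le2h$ and $\|b-z-\ell v\|\le h$. Thus
\[
S(z)=6h(v+p),\qquad b-z=\ell(v+q),\qquad\text{with }\|p\|,\|q\|\le\tfrac13.
\]
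But $(v+q)'(v+p)\ge1-\frac23-\frac19>0$, contradicting $(b-z)'S(z)\le0$. So $B(u+6hv,h)$ is the required ball.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
\textit{Step 1: proof of \eqref{m1}.} The first two claims follow from the model and Remark 1. By (A1), (A2), (A4) and (A5), the map $t\mapsto f_t(x'\bm\beta_\tau(t)|x)$ is Lipschitz, uniformly over $\|x\|\le\xi$. Hence $J_\tau$ is Lipschitz, and so is $J_\tau^{-1}$, by Remark 1 and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. It follows that
\begin{align}\label{incr}
|V_i(t)-V_i(s)|\le C|t-s|+C\bigl|\one\{\eta_i(t)\le0\}-\one\{\eta_i(s)\le0\}\bigr|.
\end{align}
By (A2), $\eta_i(s)$ and $\eta_i(t)$ are almost surely nonzero. The two indicators then differ only if $\eta_i$ changes sign between $s$ and $t$, so (A6) gives the third claim.

In the next two steps we use the following bound. If $W_1,\dots,W_n$ are independent, $|W_i|\le C$ and $\sum_i\E|W_i|\le m$ with $m\ge1$, then expanding the fourth power gives
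\begin{align}\label{four}
\E\Bigl(\sum_i(W_i-\E W_i)\Bigr)^4\le\sum_i\E(W_i-\E W_i)^4+3\Bigl(\sum_i\operatorname{Var}W_i\Bigr)^2\le Cm^2.
\end{align}

\textit{Step 2: proof of \eqref{m2}.} Write $\|\cdot\|_4$ for the conditional $L^4$ norm. For distinct knots $s,t$, apply \eqref{four} with $W_i=V_i(t)-V_i(s)$ and $m=Cn|t-s|$. This gives $\|L_n(t)-L_n(s)\|_4\le C|t-s|^{1/2}$. If $s$ and $t$ lie in one cell $[(j-1)/n,j/n]$, linearity gives
\[
\|L_n(t)-L_n(s)\|_4\le n|t-s|\cdot Cn^{-1/2}\le C|t-s|^{1/2}.
\]
Any interval splits into at most three intervals of these two kinds, and the triangle inequality finishes the step.

\textit{Step 3: proof of \eqref{m3}.} Fix a cell, and let $s_0<\dots<s_k$ list its endpoints and the points of $F$ in it. The variables $D_i=\max_l|V_i(s_l)-V_i(s_0)|$ are conditionally independent and bounded by $C$, and
\[
\EX D_i\le\sum_{l=1}^k\EX|V_i(s_l)-V_i(s_{l-1})|\le C/n.
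\]
So $\sum_iD_i$ has conditional mean at most $C$, and \eqref{four} gives $\EX(\sum_iD_i)^4\le C$. Both $\G_n(s_l)$ and $L_n(s_l)$ lie within $n^{-1/2}\sum_iD_i$ of $\G_n(s_0)$. Therefore $\EX\max_l|\G_n(s_l)-L_n(s_l)|^4\le C/n^2$. Summing over the $n$ cells proves \eqref{m3}.
\end{proof}

\textit{Remark.} Under the reading of (A6) in Remark 5, let $N_i$ be the exceptional event for curve $i$ on the given cell. By \eqref{incr}, the variable $D_i=C(n^{-1}+\one_{N_i})$ bounds the oscillation of $V_i$ on the whole cell. Step 3 with this $D_i$ gives $\|\G_n-L_n\|_\infty=o_p(1)$, and hence $\|\G_n+\tilde G_n\|_\infty=o_p(1)$.

\begin{proof}[Proof of Lemma \ref{couple}]
Fix an integer $k\ge1$. Around each point of a countable dense subset of $C(\cT)$, choose a ball with radius in $(1/(4k),1/(2k))$ and $\gamma$-null boundary. Taking successive differences gives a partition $A_1,A_2,\dots$ of $C(\cT)$ into Borel sets of diameter at most $1/k$ with $\gamma$-null boundaries. Almost surely, $p_j=P_n(A_j)$ and $q_j=Q_n(A_j)$ both tend to $\gamma(A_j)$ for every $j$.

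Let $I$ be the index with $L_n\in A_I$. Given the data, set $I^*=I$ with probability $\min(1,q_I/p_I)$. Otherwise draw $I^*$ with probabilities proportional to $(q_j-p_j)^+$. Since $1-\sum_j\min(p_j,q_j)=\sum_j(q_j-p_j)^+$, we have
\[
P(I^*=j\mid\bm X_n)=\min(p_j,q_j)+(q_j-p_j)^+=q_j.
\]
Now draw $\Gamma_{n,k}$ from $Q_n(\,\cdot\mid A_{I^*})$. Its conditional law given $\bm X_n$ is $Q_n$, and
\[
P\bigl(\|L_n-\Gamma_{n,k}\|_\infty>1/k\bigr)\le P(I^*\ne I)=1-\E\sum_j\min(p_j,q_j).
\]
By Fatou's lemma, the right side tends to zero as $n\to\infty$ for each fixed $k$. It therefore also tends to zero along some sequence $k_n\to\infty$. Take $\Gamma_n=\Gamma_{n,k_n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We condition on the linear term, as is customary in lower bounds of the type proved by \citet{Kiefer}. We use Kolmogorov's exponential lower bound \citep[Lemma 8.1]{LT} in the following form. If $N$ is binomial with variance $\sigma^2$, and $y\to\infty$ with $y/\sigma\to0$, then
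\begin{align}\label{lower}
P(N<\E N-y\sigma)\ge\exp\{-(1/2+o(1))y^2\}.
\end{align}

Let $d=1$, $X=1$ and $\tau=1/2$. Let the $Y(t)$ be independent across $t$, with a common smooth, symmetric, compactly supported density that equals $1$ on $[-1/4,1/4]$. Then (A1)--(A3) hold with $\bm\beta_\tau=0$ and $J_\tau=1$.

Suppose that $\log T$ is not $o(n^{1/3})$. For some $\theta>0$ and along a subsequence, we then have $\log T\ge4\kappa$, where $\kappa=\theta n^{1/3}$. Put $\epsilon=(\kappa/n)^{1/2}$ and $h=\epsilon^{3/2}=\theta^{3/4}n^{-1/2}$. Fix $t$ and define $S$, $b$ and $u$ as in the proof of Theorem \ref{thm1}.

The variable $n(1/2-u)$ is $\mathrm{Bin}(n,1/2)$. By \eqref{lower} with $y=2\sqrt\kappa$ and Hoeffding's inequality,
\[
P(\epsilon<u\le2\epsilon)\ge e^{-(2+o(1))\kappa}-e^{-8\kappa}=e^{-(2+o(1))\kappa}.
\]
Given such a value of $u$, the number $N$ of observations in $(0,u+h]$ is $\mathrm{Bin}\bigl(n(1/2+u),\,2(u+h)\bigr)$ for large $n$. Because $\epsilon^2\ll h\ll\epsilon$, its mean is $nu+(1+o(1))nh$ and its variance is $(1+o(1))nu$, uniformly in $u$. Also $\kappa/2\le nh^2/u\le\kappa$. So \eqref{lower} gives $P(N<nu\mid u)\ge e^{-(1/2+o(1))\kappa}$, again uniformly.

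If $N<nu$, then $S(u+h)=N/n-u<0$, and \eqref{minty} forces $r_n(t)=b-u\ge h$. Hence $P(r_n(t)\ge h)\ge e^{-3\kappa}$ for large $n$. By independence across locations,
\[
P\Bigl(\max_{t\in\bm t}|r_n(t)|<\theta^{3/4}n^{-1/2}\Bigr)\le(1-e^{-3\kappa})^T\le\exp(-e^{\kappa})\to0
\]
along the subsequence. Thus $\max_{t\in\bm t}|r_n(t)|$ is not $o_p(n^{-1/2})$.
\end{proof}

\end{document}
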